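# Divider Policies for Integer Linear Programs Can Require Exponential Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer linear programs over a fixed binary feasible set can be solved for all cost vectors by a linear decision tree of polynomial depth. Guyard, Oliveira, Schiffer, Uchoa and Vidal synthesize policies from *dividers*, the tests that compare two adjacent vertices of the convex hull. They ask whether these tests suffice for polynomial depth. We show that they do not. Over binary feasible sets in dimension $n$, the worst-case depth of a best divider policy is $2^{\Theta(n)}$. The lower bound persists for costs with two distinct values, for randomized policies, and for approximation within a fixed factor $1+\varepsilon$. We also construct explicit knapsack problems with two constraints that require depth $2^{n^{\Omega(1)}}$. In contrast, polynomial depth is restored once vertices at distance two may be compared.

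## 1. Introduction

Consider an integer linear program (ILP)
$$
\max_{x\in\mathcal X}\ c^{\mathrm T}x \tag{P}
$$
whose finite feasible set $\mathcal X\subseteq\mathbb Z^n$ is known in advance, while the cost vector $c$ arrives at query time. When many queries are expected, it can pay to compile $\mathcal X$ into a *policy* that maps each cost vector to an optimal solution.

### Policies of Polynomial Depth

A linear decision tree (LDT) policy branches on signs of affine functions of $c$ and stores a feasible solution at each leaf. Building on Meyer auf der Heide [11] and Kolinek [10], Guyard et al. [6] show that polynomial depth is achievable whenever the points of $\mathcal X$ have polynomial encoding length. For $\mathcal X\subseteq\{0,1\}^n$, the point-location theorem of Kane, Lovett and Moran [8] gives depth $O(n^2\log n)$.

### Policies Restricted to Dividers

To synthesize policies in practice, Guyard et al. restrict the tests. A *divider* is a linear form $(x-x')^{\mathrm T}c$, where $x$ and $x'$ are adjacent vertices of $\operatorname{conv}(\mathcal X)$. The corresponding hyperplanes carry all boundaries between optimality regions, so the signs of the dividers determine an optimal solution. We call an LDT that tests only dividers a *divider policy*. The algorithm of [6] computes one of minimum depth, and that paper leaves the following question open.

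> Does every feasible set with polynomial encoding length admit a divider policy of polynomial depth?

There is some evidence for a positive answer. Cohen-Addad et al. [2] solve (P) over any binary set with $\widetilde O(n^2)$ comparisons between arbitrary feasible solutions. This settles the question when all vertices are pairwise adjacent, as in the cut polytope of a complete graph [1].

### Contributions

We answer the question negatively.

- We construct binary feasible sets on which every divider policy has depth $2^{\Omega(n)}$ (Theorem 3.1). This is optimal up to the constant in the exponent. The bound holds on a cost domain where $n$ unrestricted tests suffice, and it survives approximation and randomization.
- We construct, in polynomial time, binary knapsack problems with two constraints on which every divider policy has depth $2^{n^{\Omega(1)}}$ (Theorem 4.1).
- We show that certificate size determines the best depth up to a polynomial factor (Theorem 5.1). Consequently, dividers suffice when vertex degrees are polynomial, and comparisons at distance at most two always suffice.

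The two lower bounds are the main results. The third item combines known techniques and shows how small a change removes the obstruction.

Section 2 gives the lower-bound principle, which Sections 3 and 4 apply. Section 5 contains the upper bounds. Section 6 discusses related works, and Section 7 lists open questions.

## 2. Obstructions to Shallow Divider Policies

We write $[m]=\{1,\dots,m\}$ and denote Hamming distance by $d(\cdot,\cdot)$. For a vector $t$, its positive and negative parts are $t^+,t^-\ge0$. Tests have three outcomes.

Every point of a binary set $\mathcal X$ is a vertex of its convex hull. Two such points $x,x'$ are nonadjacent whenever some point of the segment $[x,x']$ is a convex combination of points of $\mathcal X\setminus\{x,x'\}$.

### 2.1. Hidden Families

**Definition 2.1.** Cost vectors $(c^\theta)_{\theta\in\Sigma}$ form a *hidden family* for $\mathcal X$ if:

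1. each $c^\theta$ has a unique optimal solution $x^\theta$, and these solutions are distinct;
2. each divider has the same sign at all the $c^\theta$, with at most one exception.

**Property 2.2.** *Given a hidden family, a divider tree of depth $D$ returns $x^\theta$ on input $c^\theta$ for at most $D+1$ indices $\theta$.*

*Proof.* From the root, always follow the sign shared by all but at most one member of the family. At most $D$ members leave this path. The leaf reached is correct for at most one of the others. ∎

An exact divider policy therefore has depth at least $|\Sigma|-1$. By averaging, a distribution over trees of depth at most $D$ that succeeds with probability at least $1/2$ on each input has $D\ge|\Sigma|/2-1$.

Ties play no role here. If no divider vanishes at $g$, then for small $\eta>0$ the vectors $c^\theta+\eta g$ form a hidden family on which no divider vanishes. Our two main families lie in open orthants. Their bounds thus also apply to the binary trees of [6] on $\mathbb R^n_-$ or $\mathbb R^n_+$, under any tie-breaking rule.

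### 2.2. An Example with Large Coordinates

Let $\mathcal X$ consist of all subset sums of the vectors $(1,\sigma)$ with $\sigma\in\{0,1\}^{n-1}$. Its convex hull is a zonotope, so every edge is parallel to a generator. Define $c^\theta$ by $(c^\theta)^{\mathrm T}(1,\sigma)=\tfrac12-d(\sigma,\theta)$. This is a hidden family of size $2^{n-1}$.

This example answers the question in its most general form, but its coordinates reach $2^{n-1}$. It says nothing about binary programs, which include all the benchmarks of [6].

For binary sets, we make the solutions $x^\theta$ pairwise nonadjacent by placing further feasible points between them. The difficulty is that these points create new edges. We control those edges by giving each new point either a value independent of $\theta$ or a very poor value.

## 3. Binary Feasible Sets of Exponential Depth

In this section we minimize a positive weight vector $w$, that is, we take $c=-w$.

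**Theorem 3.1.** *There are constants $\varepsilon>0$ and $W\in\mathbb N$ with the following property. For every sufficiently large $n$, there is a set $\mathcal X\subseteq\{0,1\}^n$ such that any divider tree returning, for each $w\in\{1,W\}^n$, a feasible solution of weight at most $(1+\varepsilon)\min_{x\in\mathcal X}w^{\mathrm T}x$ has depth at least $2^{\varepsilon n}$. The same holds for randomized trees with success probability at least $1/2$.*

A binary set has fewer than $3^n$ distinct dividers, so the worst-case depth is $2^{\Theta(n)}$. An unrestricted LDT identifies $w\in\{1,W\}^n$ with $n$ tests.

### 3.1. Choice of the Index Set

We index the hidden family by a code on which a linear form can be rewritten cheaply to avoid any small set of positions. The proof uses the unique-neighbor argument familiar from expander codes [12].

**Proposition 3.2.** *There are constants $\delta\in(0,1)$ and $B$ such that, for every large $m$, some set $\Sigma\subseteq\{0,1\}^m$ has the following properties.*

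1. *It has at least $2^{m/3}$ words, all with the same number of ones, and distinct words are at distance greater than $\delta m$.*
2. *For every $t^0\in\{0,\pm1\}^m$ and every $I\subseteq[m]$ with $|I|\le\delta m$, there is $t\in\mathbb Z^m$ vanishing on $I$ such that $\|t\|_\infty\le17$, $\|t-t^0\|_1\le B|I|$, and $(t-t^0)^{\mathrm T}\theta$ is constant over $\theta\in\Sigma$.*

*Proof.* Fix an integer $L$ with $(L+1)^{18/L}\le\sqrt2$. Set $\delta=2^{-28}L^{-2}$ and $B=16L$.

Let each $i\in[m]$ make 16 independent uniform choices among $\lceil m/L\rceil$ boxes. The choices of a set of size $s$ hit fewer than $14s$ boxes with probability at most $2^{16s}(16sL/m)^{2s}$. The union bound over nonempty sets of size at most $\delta m$ is at most
$$
\sum_{1\le s\le\delta m}\bigl(2^{24}eL^2s/m\bigr)^s<1.
$$
Fix an outcome in which every such set hits at least $14s$ boxes. At least $12s$ of these boxes are then hit exactly once.

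View each box as a subset of $[m]$ and split it into as few pieces of size at most $L$ as possible. Call the pieces *checks*. There are at most $18m/L$ checks, and each position lies in at most 16. Moreover:

$(\ast)$ Every nonempty $S$ with $|S|\le\delta m$ has an element lying in 12 checks that contain no other element of $S$.

Classify the words of $\{0,1\}^m$ by their total number of ones and their number of ones in each check. There are at most $(m+1)2^{m/2}$ classes. Let $\Sigma$ be a largest one. If two distinct words of $\Sigma$ differed in at most $\delta m$ positions, then by $(\ast)$ some check would contain exactly one of these positions, which is impossible. This proves part 1.

For part 2, we construct $t=t^0+\sum_A\beta_A\mathbf 1_A$, where $\beta_A\in\{0,\pm1\}$ and $A$ ranges over the checks meeting $I$. Every such vector satisfies the norm bounds and the constancy condition.

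To make $t$ vanish on $I$, use induction on $|I|$. Choose $i\in I$ by $(\ast)$ and first treat $I\setminus\{i\}$. This uses at most four checks containing $i$, so the current $i$th entry has absolute value at most 5. Cancel it with the 12 unused checks, which meet $I$ only in $i$. ∎

### 3.2. Construction of the Feasible Set

Take $\Sigma$ from Proposition 3.2 and fix the constants
$$
K=r=\lceil272/\delta\rceil,\quad k=34r(r+1),\quad k'=8(K+1)k,\quad
\alpha=\frac{\delta}{32B+544},\quad q=\lceil4^{1/\alpha}\rceil .
$$
Give each $\sigma\in\Sigma$ a label $\ell(\sigma)\in[q]^m$ so that the labels of distinct words agree in at most $\alpha m$ positions. A greedy choice works, since each label rules out at most $2^mq^{(1-\alpha)m}\le2^{-m}q^m$ candidates.

Introduce a *block* of variables for each $(i,a)\in[m]\times[q]$. The variables fall into the following *classes*, for $i\in[m]$ and $b\in\{0,1\}$. For $\theta\in\Sigma$, the weight vector $w^\theta$ is constant on each class.

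- $P_{i,b}$ has $2r$ variables, outside all blocks, of weight $1+K|\theta_i-b|$.
- $Y_{i,b}$ has $k$ variables in each block $(i,a)$, of weight $1+K|\theta_i-b|$.
- $U_i$ has $k$ variables in each block $(i,a)$, of weight $1+K\theta_i$.
- $V$ has $k'$ variables in every block, of weight $1$.

There are $n=\Theta(m)$ variables, and all weights lie in $\{1,W\}$ with $W=K+1$. We abbreviate $(w^\theta)^{\mathrm T}x$ to $w^\theta(x)$.

Let $x^\sigma$ be the indicator of the union of the classes $P_{i,\sigma_i}$ and the blocks $(i,\ell_i(\sigma))$, over $i\in[m]$. Since all words of $\Sigma$ have equally many ones,
$$
w^\theta(x^\sigma)=C+2rK\,d(\sigma,\theta) \tag{3.1}
$$
for an integer $C=\Theta(m)$ independent of $\sigma$ and $\theta$.

Put $d_0=\lfloor\delta m/2\rfloor$ and $T=C+rKd_0$. Define two sets of binary vectors:

- $\mathcal X_{\rm low}$ consists of those $x$ with $w^\theta(x)=T$ for all $\theta\in\Sigma$.
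- $\mathcal X_{\rm high}$ consists of those $x$ whose weight *outside the classes $Y_{i,b}$* is independent of $\theta\in\Sigma$ and exceeds $C+2rKm$.

The feasible set is $\mathcal X=\{x^\sigma:\sigma\in\Sigma\}\cup\mathcal X_{\rm low}\cup\mathcal X_{\rm high}$. For $\sigma\ne\theta$ and $x\in\mathcal X_{\rm high}$, we have
$$
w^\theta(x^\theta)=C<T<w^\theta(x^\sigma)\le C+2rKm<w^\theta(x). \tag{3.2}
$$
In particular, the three parts of $\mathcal X$ are disjoint.

### 3.3. Analysis of the Dividers

**Proposition 3.3.** *For distinct $\sigma,\tau\in\Sigma$, the midpoint of $x^\sigma$ and $x^\tau$ lies in $\operatorname{conv}(\mathcal X_{\rm low}\cup\mathcal X_{\rm high})$.*

*Proof.* Let $I$ be the set of positions where $\ell(\sigma)$ and $\ell(\tau)$ agree, so that $|I|\le\alpha m$. Put $t^0=\mathbf 1-\sigma-\tau$ and take $t$ from Proposition 3.2. By (3.1), the midpoint has weight
$$
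\bar w(\theta)=C+rK\,d(\sigma,\tau)+2rK\bigl((t^0)^{\mathrm T}\theta+\|(t^0)^-\|_1\bigr). \tag{3.3}
$$

*Points between $x^\sigma$ and $x^\tau$.* For a class $Q$, let $F_Q$ be the set of its variables on which the two points differ. Every $|F_Q|$ is even. It equals $2k$ for the classes $Y_{i,b}$ and $U_i$ with $i\notin I$, and $|F_V|=2k'(m-|I|)\ge k'm$.

Call an integer vector $\nu$, indexed by the classes, *admissible* if $|\nu_Q|\le|F_Q|/2$ for all $Q$. For such a vector, define a random binary point $z(\nu)$. It keeps all values shared by $x^\sigma$ and $x^\tau$. Within each $F_Q$, its ones form a uniformly random subset of size $|F_Q|/2+\nu_Q$.

Every outcome has weight $\bar w(\theta)+\sum_Q\nu_Qw^\theta_Q$, where $w^\theta_Q$ is the weight of a variable in $Q$. If $\nu$ and $-r\nu$ are admissible, then
$$
\frac{r}{r+1}\,\mathbb E\,z(\nu)+\frac1{r+1}\,\mathbb E\,z(-r\nu)=\frac{x^\sigma+x^\tau}{2}.
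$$
It remains to choose $\nu$ so that $z(\nu)$ always lies in $\mathcal X_{\rm low}$ and $z(-r\nu)$ always lies in $\mathcal X_{\rm high}$.

*The low points.* For $i\notin I$, set
$$
\nu_{Y_{i,0}}=\frac kr-2(r+1)t_i^+,\qquad
\nu_{Y_{i,1}}=\frac kr-2(r+1)t_i^-,\qquad
\nu_{U_i}=2t_i .
$$
Set all remaining entries except $\nu_V$ to zero. Since $\|t\|_\infty\le17$, each entry defined so far has absolute value at most $k/r$.

Up to an additive constant, these entries contribute the weight
$$
-2(r+1)K\,t^{\mathrm T}\theta+2K\,t^{\mathrm T}\theta=-2rK\,t^{\mathrm T}\theta.
$$
On $\Sigma$, this cancels the dependence of (3.3) on $\theta$. Hence there is an integer $\nu_V$ for which the total weight is $T$ for every $\theta\in\Sigma$. Since $|\bar w(\theta)-T|\le2rKm$,
$$
r|\nu_V|\le2r^2Km+3(K+1)km\le k'm/2 .
$$
Thus $\nu$ and $-r\nu$ are admissible, and $z(\nu)\in\mathcal X_{\rm low}$.

*The high points.* The total weight of $z(-r\nu)$ is $T+(r+1)(\bar w(\theta)-T)$. For $i\notin I$, this point has $2r(r+1)t_i^+$ ones in $Y_{i,0}$ and $2r(r+1)t_i^-$ ones in $Y_{i,1}$. For $i\in I$, it has $k$ ones in each. Its weight within the classes $Y_{i,b}$ is therefore
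$$
2r(r+1)\bigl(\|t\|_1+K\,t^{\mathrm T}\theta+K\|t^-\|_1\bigr)+|I|\,k(K+2).
$$
By (3.3), its weight outside these classes is $T+r(r+1)K\,\Gamma$, where
$$
\Gamma=d(\sigma,\tau)-d_0+2(t^0-t)^{\mathrm T}\theta+2\|(t^0)^-\|_1-2\|t^-\|_1-\frac{2\|t\|_1+34|I|(K+2)}{K}.
$$
Proposition 3.2 shows that $\Gamma$ is constant on $\Sigma$ and that
$$
\Gamma\ge\frac{\delta m}{2}-\frac{34m}{K}-(4B+68)\alpha m\ge\frac{\delta m}{4}.
$$
As $(r+1)\delta>8$, the weight outside the classes $Y_{i,b}$ exceeds $C+2rKm$. Hence $z(-r\nu)\in\mathcal X_{\rm high}$. ∎

*Proof of Theorem 3.1.* We show that $(-w^\theta)_{\theta\in\Sigma}$ is a hidden family. By (3.2), $x^\theta$ is the unique optimum for $w^\theta$. Now consider an edge $xx'$ of $\operatorname{conv}(\mathcal X)$.

Suppose first that at least one endpoint lies outside $\mathcal X_{\rm high}$. By Proposition 3.3, the edge does not join two points $x^\sigma,x^\tau$. By (3.2), its sign can depend on $\theta$ only if it joins some $x^\sigma$ to $\mathcal X_{\rm low}$. In that case $\theta=\sigma$ is the single exception.

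Suppose next that both endpoints lie in $\mathcal X_{\rm high}$. Membership in this set does not depend on the $Y$-variables. If $x$ and $x'$ differed in a $Y$-variable and in any other variable, exchanging the former would give two other feasible points with the same sum, contradicting adjacency. Two cases remain.

- The endpoints differ in a single $Y$-variable, whose weight is positive for every $\theta$.
- They agree on all $Y$-variables, and their weight difference is independent of $\theta$.

In both cases the sign is constant, so the family is hidden.

Finally, every solution other than $x^\theta$ has $w^\theta$-weight at least $T=C+\Omega(m)$, while $C=O(m)$. For a small constant $\varepsilon$, a $(1+\varepsilon)$-approximation must therefore return $x^\theta$. Property 2.2 and $|\Sigma|\ge2^{m/3}$ give the bound. All large values of $n$ are obtained by adding variables fixed to zero. ∎

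## 4. Knapsack Problems with Two Constraints

The preceding feasible sets are not given by a short formulation. We now obtain a superpolynomial bound within a standard problem class. The notation of Section 3 is not used here.

**Theorem 4.1.** *For every $m\ge2$, one can construct in time $m^{O(1)}$ positive integer vectors $a_1,a_2$ and capacities $b_1,b_2$, in dimension $n=m^{O(1)}$, such that*
$$
\mathcal X=\{x\in\{0,1\}^n:\ a_1^{\mathrm T}x\le b_1,\ a_2^{\mathrm T}x\le b_2\}
$$
*has a hidden family of $2^m$ positive cost vectors. Every exact divider policy for $\mathcal X$ on $\mathbb R_+^n$ therefore has depth at least $2^m-1$.*

Call a set *flat* if it consists of all binary solutions of a system of linear equations. We first build a flat set with one point for each word in $\{0,1\}^m$, together with mixtures of each pair of words. Two inequalities then remove the unwanted mixtures. Finally, the equations are absorbed into these inequalities.

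### 4.1. Mixing Patterns

Put $h=\lceil\log_2(32m^2)\rceil$. Let $J$ be the union of groups numbered $g=0,\dots,(2m+1)h$, each with eight elements. Let $\lambda$ be the probability vector on $J$ whose entries in group $g$ are proportional to $2^{-g}$. For $\xi\in\mathbb R^J$, write $\xi(S)=\sum_{j\in S}\xi_j$.

Let $S_0$ contain five elements of each group, and define
$$
\mu=\lambda(S_0)=\tfrac58,\qquad
\mathcal S=\{S\subseteq J:\ \lambda(S)=\mu,\ |S\triangle S_0|\le4\}.
$$
Let $\mathcal Z\subseteq\mathbb R^{\mathcal S}$ be the image of the map $\xi\mapsto(\xi(S))_{S\in\mathcal S}$, and let $\zeta^j$ be the image of the unit vector $e_j$. The next result is a weighted, local analogue of the classification of Boolean degree-one functions on a slice of the cube [4].

**Proposition 4.2.** *This map is injective. The binary vectors of $\mathcal Z$ are exactly $\mathbf 0$, $\mathbf 1$, $\zeta^j$ and $\mathbf 1-\zeta^j$ for $j\in J$, and these are distinct. Moreover, $\mathbf 1$ is not a sum of three or more nonzero binary vectors of $\mathcal Z$.*

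*Proof.* Put $\rho=\lambda/\mu$, whose image is $\mathbf 1$. The vectors $0,\rho,e_j,\rho-e_j$ have binary images. We show that no other vector does.

Let $\xi$ have a binary image. After replacing it by $\rho-\xi$ if needed, assume $\xi(S_0)=0$. A *swap* is a pair $a\in S_0$, $b\notin S_0$ in the same group. Applying a swap to $S_0$ shows that $\xi_b-\xi_a\in\{0,1\}$. Call the swap *active* if this difference is 1. Two disjoint swaps cannot both be active, since applying both would give $\xi(S)=2$.

Within a group, $\xi$ is constant inside $S_0$ or constant outside $S_0$. Otherwise the differences $\xi_b-\xi_a$ would take at least three values. Since no two active swaps are disjoint, either none is active, or the active swaps are exactly those containing one element $j$. Thus $\xi=\xi'+\eta$, where $\xi'$ takes a single value $\xi'_g$ on each group $g$, and
$$
\eta=0,\qquad\text{or}\quad \eta=e_j\ \text{with }j\notin S_0,\qquad\text{or}\quad \eta=-e_j\ \text{with }j\in S_0.
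$$

In $S_0$, we can exchange one element of group $g$ for two of group $g+1$, or two of group $g+1$ for one of group $g$. Both exchanges can avoid $j$. Hence $2\xi'_{g+1}-\xi'_g$ and its negative both lie in $\{0,1\}$, so $\xi'$ is a multiple of $\rho$. The condition $\xi(S_0)=0$ gives $\xi=0$, $e_j$ or $\rho-e_j$ in the three cases.

The kernel of the map is thus finite, hence trivial. For the last assertion, each nonzero vector $\xi$ in our list has $\xi(J)\ge3/5$, whereas $\rho(J)=8/5<9/5$. ∎

For $u\in\{0,1\}^m$, let $\chi(u)$ list the bits of $u$ and all indicators $\chi_{tkab}(u)=\mathbb 1\{u_t=a,\ u_k=b\}$. The image of $\chi$ is flat, because the usual marginal equations force binary indicators to agree with the bits.

A *state* is a tuple of words $(u^S)_{S\in\mathcal S}$ such that, for each coordinate of $\chi$, the vector of its values at the words $u^S$ belongs to $\mathcal Z$.

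**Property 4.3.** *The states are exactly the following distinct tuples:*

- *the pure states $\langle\sigma\rangle$, in which every word equals $\sigma$;*
- *the mixed states $\langle\sigma,\tau,j\rangle$, for $\sigma\ne\tau$ and $j\in J$, in which $u^S=\sigma$ if $j\in S$ and $u^S=\tau$ otherwise.*

*Proof.* Any three distinct binary words are pairwise distinguished by some two positions $t,k$. If three distinct words occurred in a state, at least three of the four vectors $(\chi_{tkab}(u^S))_S$ would be nonzero. They sum to $\mathbf 1$, contrary to Proposition 4.2.

If exactly two words occur, a position where they differ yields a vector $\zeta^j$ or $\mathbf 1-\zeta^j$. This gives the stated form. The converse and distinctness also follow from Proposition 4.2. ∎

### 4.2. A Flat Encoding of the States

We need linear functions to detect which of two words is larger. Let $N(u)$ be the integer with binary expansion $u$, most significant bit first, and order words by $N$.

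Let $\Psi$ be the space of functions of $(\sigma,\tau)$ spanned by $1$, $\sigma_k$, $\tau_k$ and $\sigma_k\tau_k$ for $k\in[m]$. For $\psi\in\Psi$, define
$$
\widehat\psi(u,v)=\begin{cases}\psi(u,v)&\text{if }u>v,\\ 0&\text{if }u=v,\\ -\psi(v,u)&\text{if }u<v.\end{cases}
$$

**Proposition 4.4.** *There is a binary encoding $\Phi(u,v)$ of length $O(m^2)$ whose coordinates include $\chi(u)$ and $\chi(v)$, whose image is flat, and which satisfies*
$$
\Phi(u,v)+\Phi(v,u)=\Phi(u,u)+\Phi(v,v). \tag{4.1}
$$
*For every $\psi\in\Psi$, the value $\widehat\psi(u,v)$ is an affine function of $\Phi(u,v)$.*

*Proof.* Fix $t\in[m]$ and put $s=u_t-v_t$. When $s\ne0$, let $z^a$ be the word among $u,v$ whose $t$th bit is $a$.

Take a circuit with $O(m)$ AND and NOT gates whose inputs are the literals $\mathbb 1\{z^a_k=b\}$. For each of the $3m+1$ spanning functions $\psi$, it outputs
$$
\mathbb 1\{z^1\text{ and }z^0\text{ agree before position }t\}\cdot\psi(z^1,z^0).
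$$
For each wire $g$, introduce a real variable $y_g$. We will force $y_g$ to equal $s$ times the value of the wire, and to vanish if $s=0$.

For any affine form $y$, the condition $y\in\{0,s\}$ is equivalent to requiring that both $v_t+y$ and $u_t-y$ be binary. Using this translation, impose:

1. $y_g\in\{0,s\}$ for every wire;
2. $y_g+y_{g'}=s$ for complementary input literals and for the two sides of each NOT gate;
3. for each gate $g=g'\wedge g''$, that $y_{g'}-y_g$, $y_{g''}-y_g$ and $s-y_{g'}-y_{g''}+y_g$ lie in $\{0,s\}$;
4. for each input $g=\mathbb 1\{z^a_k=b\}$, that $\chi_{tkab}(u)-(2a-1)y_g$ and $\chi_{tkab}(v)+(2a-1)y_g$ be binary.

If $s=0$, the unique solution is $y=0$. If $s\ne0$, conditions 1–3 say that the numbers $sy_g$ are bits respecting the gates. One requirement of condition 4 is then automatic, and the other says $sy_g\le\mathbb 1\{z^a_k=b\}$. Complementary literals sum to one, so equality holds. The intended values are therefore the unique solution.

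Do this for every $t$. Let $\Phi$ list $\chi(u)$, $\chi(v)$ and all the forms required to be binary. Each $y_g$ is an affine function of this list. The image of $\Phi$ is flat, being cut out by the equations for $\chi$, condition 2, and the equations defining the listed forms.

Every coordinate of $\Phi$ is the sum of a function of $u$, a function of $v$, and a linear combination of the $y_g$. Each $y_g$ changes sign when $u$ and $v$ are exchanged, which gives (4.1).

Finally, for a spanning function $\psi$, sum its output variables over $t$. Only the first position where $u$ and $v$ differ contributes, and there $z^1$ is the larger word. The sum is $\widehat\psi(u,v)$. Linearity extends this to all of $\Psi$. ∎

Identify each state with the binary vector $(\Phi(u^S,u^{S_0}))_{S\in\mathcal S}$, and let $\mathcal E$ be the set of these vectors. It is flat and has dimension $m^{O(1)}$. Its equations say that each component lies in the image of $\Phi$, that all second arguments equal $u^{S_0}$, and that the vectors in the definition of a state lie in $\mathcal Z$.

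For all $\sigma\ne\tau$, we have
$$
\sum_{j\in J}\lambda_j\langle\sigma,\tau,j\rangle=\mu\langle\sigma\rangle+(1-\mu)\langle\tau\rangle. \tag{4.2}
$$
Indeed, fix $S$ and put $p=\lambda(S\setminus S_0)=\lambda(S_0\setminus S)$. When $j$ is drawn from $\lambda$, the pair $(u^S,u^{S_0})$ equals $(\sigma,\sigma)$, $(\sigma,\tau)$, $(\tau,\sigma)$ and $(\tau,\tau)$ with probabilities $\mu-p$, $p$, $p$ and $1-\mu-p$. Now apply (4.1).

The next result lets us prescribe affine functions on $\mathcal E$, subject to this averaging identity.

**Proposition 4.5.** *Let $f$ be an affine function of a word, and let $\psi_j\in\Psi$ for $j\in J$ satisfy*
$$
\sum_j\lambda_j\psi_j(\sigma,\tau)=\mu f(\sigma)+(1-\mu)f(\tau)\quad\text{for all }\sigma,\tau.
$$
*Then some affine function $F$ satisfies $F\langle\sigma\rangle=f(\sigma)$ for all $\sigma$ and, whenever $\sigma>\tau$,*
$$
F\langle\sigma,\tau,j\rangle=\psi_j(\sigma,\tau),\qquad
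F\langle\tau,\sigma,j\rangle=f(\sigma)+f(\tau)-\psi_j(\sigma,\tau).
$$

*Proof.* Put $\phi_j=\psi_j-f(\sigma)$ for $j\in S_0$, and $\phi_j=\psi_j-f(\tau)$ otherwise. Then $\phi_j\in\Psi$ and $\sum_j\lambda_j\phi_j=0$.

The vectors $\mathbf 1_S-\mathbf 1_{S_0}$ with $S\in\mathcal S$ span $\lambda^\perp$. Indeed, a vector $\xi$ orthogonal to them has constant $\xi(S)$, so by injectivity it is a multiple of $\lambda$. There are thus functions $\beta_S\in\Psi$ with
$$
\phi_j=\sum_{S}\beta_S\cdot\bigl(\mathbb 1\{j\in S\}-\mathbb 1\{j\in S_0\}\bigr).
$$
Take $F=f(u^{S_0})+\sum_S\widehat\beta_S(u^S,u^{S_0})$, which is affine by Proposition 4.4. The sum vanishes on pure states. For $\sigma>\tau$, it equals $\phi_j(\sigma,\tau)$ on $\langle\sigma,\tau,j\rangle$ and $-\phi_j(\sigma,\tau)$ on $\langle\tau,\sigma,j\rangle$. The stated values follow. ∎

### 4.3. Two Inequalities and a Hidden Family

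Split $J$ into $J_1$ and $J_2$, each containing four elements of every group. For $i=1,2$, apply Proposition 4.5 with $f=N$ and
$$
\psi_j=2\bigl(\mu N(\sigma)+(1-\mu)N(\tau)\bigr)\,\mathbb 1\{j\in J_i\}.
$$
Call the resulting function $s_i$. Both functions are nonnegative on pure states and on the states $\langle\sigma,\tau,j\rangle$ with $\sigma>\tau$. However, for $\sigma>\tau$ and $j\in J_i$,
$$
s_i\langle\tau,\sigma,j\rangle=(1-2\mu)\bigl(N(\sigma)-N(\tau)\bigr)<0 .
$$
Therefore
$$
\mathcal X_0:=\{x\in\mathcal E:s_1(x)\ge0,\ s_2(x)\ge0\}
=\{\langle\sigma\rangle\}_\sigma\cup\{\langle\sigma,\tau,j\rangle:\sigma>\tau,\ j\in J\}.
$$
By (4.2), the pure states are pairwise nonadjacent in $\operatorname{conv}(\mathcal X_0)$.

**Proposition 4.6.** *The set $\mathcal X_0$ has a hidden family indexed by $\{0,1\}^m$.*

*Proof.* For $\theta\in\{0,1\}^m$, put
$$
\kappa_{k,b}(\theta)=1+(3m+1)|\theta_k-b|,\qquad
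f_\theta(\sigma)=\sum_k\kappa_{k,\sigma_k}(\theta)-m-1=(3m+1)\,d(\sigma,\theta)-1 .
$$
Since $\kappa_{k,0}+\kappa_{k,1}=3(m+1)$ and $\mu=5/8$,
$$
\mu f_\theta(\sigma)+(1-\mu)f_\theta(\tau)=\gamma_0+\sum_{k,b}\gamma_{k,b}\,\kappa_{k,b}(\theta),
$$
where
$$
\gamma_0=(m+1)\bigl(\tfrac98d(\sigma,\tau)-1\bigr),\qquad
\gamma_{k,b}=\mathbb 1\{\sigma_k=b\}\bigl(\tfrac14+\tfrac34\mathbb 1\{\tau_k=b\}\bigr).
$$
These coefficients lie in $\Psi$ and do not depend on $\theta$. Relabel the $2m+1$ terms as $\gamma_i\kappa_i(\theta)$ for $i=0,\dots,2m$, with $\kappa_0=1$. For $\sigma\ne\tau$, each term either vanishes for all $\theta$ or lies in $[\tfrac14,4m^2]$ for all $\theta$.

Choose $j_i$ in group $(i+1)h$. Apply Proposition 4.5 to $f_\theta$, with $\psi_{j_i}=\gamma_i\kappa_i(\theta)/\lambda_{j_i}$ and all other $\psi_j$ equal to zero. Let $F_\theta$ be the resulting function, and let $c^\theta$ be the negative of its linear part. The values of $F_\theta$ on $\mathcal X_0$ are as follows.

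- A pure state $\langle\sigma\rangle$ has value $-1$ if $\sigma=\theta$, and a value in $(0,4m^2]$ otherwise.
- A mixed state either has value zero for all $\theta$, or has index $j_i$ and a value in $\lambda_{j_i}^{-1}[\tfrac14,4m^2]$ for all $\theta$.

As $2^h>16m^2$, the latter intervals are pairwise disjoint and lie above $4m^2$. Two mixed states with the same index $j_i$ are ordered by their values of $\gamma_i$. Hence no comparison between mixed states depends on $\theta$.

A comparison between $\langle\sigma\rangle$ and a mixed state has the same outcome for all $\theta\ne\sigma$. No edge joins two pure states, and $\langle\theta\rangle$ is the unique optimum for $c^\theta$. ∎

### 4.4. Reduction to Knapsack Form

*Proof of Theorem 4.1.* Replace each coordinate $x_i$ by the four coordinates $(x_i,x_i,1-x_i,1-x_i)$, and let $n$ be the new dimension. This affine embedding preserves flatness and the hidden family. Every point of $\mathcal X_0$ now has $n/2$ ones.

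Let $\pi$ have entries $(4i,4i+3,4i+1,4i+2)$ on the $i$th quadruple. Its entries are distinct, and $\pi^{\mathrm T}x$ is constant on $\mathcal X_0$.

*Constraints.* Write the equations of $\mathcal E$ as $E_l(x)=0$ for $l\ge1$. Scale all $E_l$ and $s_i$ to have integer coefficients. Choose an integer $R$ greater than twice the absolute value of each of them on $\{0,1\}^n$, and put $E=\sum_lR^lE_l$. On binary points, $E$ vanishes if all the equations hold and is a nonzero multiple of $R$ otherwise. Thus, with $g_1=s_1+E$ and $g_2=s_2-E$,
$$
\mathcal X_0=\{x\in\{0,1\}^n:\ g_1(x)\ge0,\ g_2(x)\ge0\}.
$$
Choose an integer $R'$ greater than twice $|g_1|$ and $|g_2|$ on the cube, and define
$$
\mathcal X=\{x\in\{0,1\}^n:\ R'\,\mathbf 1^{\mathrm T}x-g_i(x)\le R'n/2\ \text{ for }i=1,2\}.
$$
These are two knapsack constraints with positive integer data, and
$$
\mathcal X=\mathcal X_0\cup\{x\in\{0,1\}^n:\mathbf 1^{\mathrm T}x<n/2\}.
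$$
All the data come from linear algebra on explicit rational systems of polynomial size, so the construction takes polynomial time.

*Costs.* Use the vectors $c^\theta+R_1\pi+R_2\mathbf 1$, where $R_1>2\|c^\theta\|_\infty$ and $R_2>\|c^\theta+R_1\pi\|_1$ for all $\theta$. They are positive. A solution with more ones always has a larger value, and the added terms are constant on $\mathcal X_0$. The unique optima are therefore unchanged.

Consider an edge $xx'$ of $\operatorname{conv}(\mathcal X)$.

- If $x$ and $x'$ have different numbers of ones, these numbers fix the sign of the divider.
- If both have $n/2$ ones, then $xx'$ is an edge of the face $\operatorname{conv}(\mathcal X_0)$, and Proposition 4.6 applies.
- Suppose both have the same number of ones, less than $n/2$. Choose $i,i'$ with $x_i>x'_i$ and $x_{i'}<x'_{i'}$. The points $x-e_i+e_{i'}$ and $x'+e_i-e_{i'}$ are feasible and sum to $x+x'$. Adjacency forces $x-x'=e_i-e_{i'}$, so the divider has the sign of $\pi_i-\pi_{i'}$ for every $\theta$.

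The new costs thus form a hidden family of size $2^m$. ∎

## 5. Recovering Policies of Polynomial Depth

We return to an arbitrary finite set $\mathcal X\subseteq\mathbb Z^n$ with at least two points, and to the cost domain $\mathbb R^n$. Let $M$ be the largest $\ell_\infty$-length of an edge of $\operatorname{conv}(\mathcal X)$.

### 5.1. Depth and Certificates

Let $\mathcal G$ be a finite family of nonzero homogeneous tests containing the dividers. A *chamber* is a connected component of the complement of their hyperplanes. All cost vectors in a chamber share a unique optimal vertex.

A *certificate* for a chamber is a subset of $\mathcal G$ whose signs on that chamber imply that this vertex is optimal. Let $\operatorname{cert}(\mathcal G)$ be the least integer such that every chamber has a certificate of at most that size. Let $D(\mathcal G)$ be the minimum depth of an exact policy using tests from $\mathcal G$.

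The following proof applies the majority-vote method of exact learning, as in Hegedűs [7], together with Helly's theorem.

**Theorem 5.1.** *We have*
$$
\operatorname{cert}(\mathcal G)\le D(\mathcal G)\le\bigl(\operatorname{cert}(\mathcal G)+n+2\bigr)\bigl(1+n\ln(|\mathcal G|+1)\bigr).
$$

*Proof.* The tests along the path of a cost vector in a chamber form a certificate. This gives the first inequality.

For the second, fix $c_0$ in some chamber and replace each zero outcome by the sign at $c_0$. The outcomes for $c$ are then those of $c+\eta c_0$ for all small $\eta>0$, and the optimum of that chamber is also optimal for $c$. We may thus assume that $c$ lies in a chamber.

Maintain the list of chambers consistent with the outcomes so far. Its initial size $Z$ is at most $(|\mathcal G|+1)^n$. If some test has at least a fraction $1/(n+2)$ of the list on each side, perform it. This happens at most $(n+2)\ln Z$ times.

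Otherwise, each test has an open majority halfspace that misses less than a fraction $1/(n+2)$ of the list. Any $n+1$ of these halfspaces intersect. By Helly's theorem they all do, and their intersection is a chamber. Perform the tests in a smallest certificate for it.

If all outcomes match, return its optimum. If one does not, the list shrinks by a factor of at least $n+2\ge3$. There are therefore at most $1+\ln Z$ such rounds. ∎

### 5.2. Vertex Degrees and Comparisons at Distance Two

**Corollary 5.2.**

1. *If every vertex of $\operatorname{conv}(\mathcal X)$ has at most $\Delta$ neighbors, there is a divider policy of depth $O((\Delta+n)n^2\log(2M))$.*
2. *There is always a policy of depth $O(n^3\log^2(2nM))$ that only compares vertices at distance at most two in the graph of $\operatorname{conv}(\mathcal X)$.*

*Proof.* There are at most $(2M+1)^n$ dividers, and the edges at the optimum form a certificate. This gives part 1.

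For part 2, the family $\mathcal G$ has at most $(4M+1)^n$ tests. We bound its certificates by the pigeonhole argument of [8, 9], which is also used in [2].

Fix a chamber with optimum $x_0$, and scan the neighbors of $x_0$ in decreasing order of value. Having retained $x_1,\dots,x_k$, put $v_i=x_{i-1}-x_i$. Retain the next neighbor $x$ exactly when $x_0-x\notin\operatorname{cone}(v_1,\dots,v_k)$.

Each $v_i$ defines a test of $\mathcal G$ that is positive on the chamber. At the end, the cone of the $v_i$ contains $x_0-x$ for every neighbor $x$. These tests therefore form a certificate.

If two distinct subsets of the $v_i$ had equal sums, we would have $v_l=\sum_{i<l}\epsilon_iv_i$ for some $l$ and some $\epsilon_i\in\{0,\pm1\}$. Then $x_0-x_l=\sum_{i<l}(1+\epsilon_i)v_i$, and $x_l$ would not have been retained. Hence $2^k\le(4Mk+1)^n$, which gives $k=O(n\log(2nM))$. Apply Theorem 5.1. ∎

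> Over binary feasible sets, comparisons at distance one can require depth $2^{\Omega(n)}$. Comparisons at distance at most two always allow polynomial depth.

## 6. Related Works on Restricted Tests

*Policies based on comparisons.* For a set $H\subseteq\mathbb Z^n$ with entries bounded by $M$, Kane, Lovett and Moran [8] determine all signs $h^{\mathrm T}c$, $h\in H$, in depth $O(n\log(nM)\log|H|)$. Their tests belong to $H\cup(H-H)$, and the analysis uses the inference dimension of [9]. Cohen-Addad et al. [2] adapt this method to comparisons between feasible solutions. Finite test families giving polynomial depth were therefore already known, with better exponents than those of Corollary 5.2. These families need not be contained in the set of dividers.

*Lower bounds for restricted trees.* Fredman [5] and Erickson [3] prove lower bounds for sorting sumsets and for linear satisfiability under restrictions on the tests. Kane et al. [9] show that adding comparisons to label queries can save exponentially many queries when learning a halfspace. The example of Section 2.2 transfers this phenomenon to a polytope with large coordinates. In Sections 3 and 4, the available tests cannot be prescribed: they are all the edge directions of a binary polytope, and controlling them is the main task.

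*Queries to edge orientations.* A divider policy finds the sink of a polytope graph by querying edge orientations. This is related to sink-finding in unique sink orientations of cubes [13]. Weber and Widmer [14] show that geometric realizability lowers the query complexity for one class of such orientations. The orientations in our lower bounds all come from linear objectives on a fixed, known polytope. By Corollary 5.2, large vertex degrees are necessary for this.

## 7. Conclusion and Perspectives

The dividers determine an optimal solution, but exponentially many of them may be needed to find it. This occurs for binary programs with two-valued costs, and depth $2^{n^{\Omega(1)}}$ is already necessary for knapsack problems with two constraints. No synthesis procedure confined to dividers can therefore guarantee polynomial depth. Adding comparisons between vertices with a common neighbor gives a finite candidate family for which a minimum-depth search has that guarantee.

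On the theoretical side, two natural classes remain open: knapsack problems with one constraint, and traveling salesman problems on complete graphs. The method of Section 4.3 does not reach one constraint. By (4.2), a single slack function $s$ that is nonnegative on $\mathcal X_0$ satisfies $s\langle\sigma,\tau,j\rangle\le s\langle\sigma\rangle+s\langle\tau\rangle$ for some $j$, so it cannot exclude $\langle\tau,\sigma,j\rangle$.

On the computational side, our lower bounds are asymptotic and involve large constants. They are consistent with the shallow trees reported in [6]. It would be useful to measure whether comparisons at distance two already reduce depth on those instances.
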